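# WHEN DOES THE SYMMETRY CONDITION FOR PROTO-DERIVATIVES YIELD A POTENTIAL?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The symmetry condition for proto-derivatives is a nonsmooth substitute for the symmetry of a Hessian. We ask whether a continuous vector field on $\mathbb R^N$ satisfying it at every point must be locally a gradient. This is true for fields of locally bounded variation, and we prove a set-valued version as well. It is also true under an integral condition on the modulus of continuity, which in the plane is Osgood's condition. In general it is false. We construct a planar field, Hölder continuous of every order less than one, which has a self-adjoint proto-derivative at every point and whose curl is a probability measure. Every continuous planar field is a locally uniform limit of fields with self-adjoint proto-derivatives everywhere.

*Mathematics Subject Classification:* 49J52, 49J53, 26B20.

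*Key words:* proto-derivative, symmetry condition, Poincaré lemma, bounded variation, Osgood condition.

In his study of control problems for variational inequalities, Ndoutoume [8] uses a symmetry condition on proto-derivatives in place of the symmetry of the Hessian. He shows that it is preserved by conjugacy, by integration and by adding a convex $C^2$ function. His mappings are subdifferentials from the outset. For smooth fields, however, symmetry of the derivative also *produces* a potential, by the Poincaré lemma. We ask whether the nonsmooth condition does the same. We have not found this question in the literature.

For everywhere differentiable fields the answer is yes, by Goursat's subdivision argument. The divergence theorem of De Pauw and Pfeffer [4] allows a continuous field to be nondifferentiable on a set of $\sigma$-finite $(N-1)$-dimensional measure, while larger closed sets can carry singularities (Ponce [9]). A proto-derivative may be vertical, so its existence imposes no such bound on the nondifferentiability set. It does constrain the graph at every point of that set, and the issue is whether this compensates. In related theories a potential is either given (Fu [5]) or required through line integrals (Bolte and Pauwels [2]).

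The answer depends on regularity. After some preparation in Section 1, we show in Section 2 that a potential exists locally for continuous fields of bounded variation, and for fields with a concave modulus $\omega$ satisfying $\int_0^1t^{N-2}\omega(t)^{1-N}dt=\infty$. In the plane this includes log-Lipschitz fields. The main result, in Section 3, is a counterexample with modulus $Ct\exp(C\sqrt{\log(1/t)})$. So Lipschitz continuity suffices, but Hölder continuity of all orders below one does not. We do not determine the exact threshold between these two moduli.

Throughout, $N\ge2$, $\Omega\subset\mathbb R^N$ is open and $\mathcal H^N$ is Hausdorff measure. A field $V$ is *locally a gradient* if $\partial_iV_j=\partial_jV_i$ in distributions for all $i,j$.

## 1. Symmetry condition and Lipschitz pieces of the graph

Let $\Gamma:\Omega\rightrightarrows\mathbb R^N$ have graph $G$, and let $w\in G$. The contingent cone $T_G(w)$ consists of the limits of $(w_k-w)/t_k$ with $w_k\in G$ and $t_k\downarrow0$. The mapping is proto-differentiable at $w$ if $(G-w)/t$ converges in the Painlevé–Kuratowski sense as $t\downarrow0$. The limit is then $T_G(w)$, and it is the graph of the proto-derivative (Rockafellar [11]).

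**Definition 1.1.** *We call $\Gamma$ symmetric at $w$ if*

$$(u,v),(u',v')\in T_G(w)\ \Longrightarrow\ \langle u,v'\rangle=\langle u',v\rangle. \tag{1.1}$$

*We call it self-adjoint at $w$ if, in addition, it is proto-differentiable at $w$ and $T_G(w)$ is an $N$-dimensional linear space.*

Condition (1.1) is condition (1.5) of [8], without the requirement of proto-differentiability. Self-adjointness means that the proto-derivative equals its transpose. Our positive results assume only symmetry, and our counterexample is self-adjoint.

**Example 1.1.** A differentiable field is self-adjoint exactly where its Jacobian is symmetric. The vertical space $\{0\}\times\mathbb R^N$ also satisfies (1.1). It is the tangent cone to the graph of the subdifferential of the Euclidean norm at $(0,z)$ for $|z|<1$ (cf. [8], Example 2.2).

**Example 1.2.** Let $c$ be the Cantor function. The field $(0,c(x_1))$ has bounded variation and has derivative zero at Lebesgue-almost every point, but it is not a gradient. Exceptional sets must therefore be measured on the graph.

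The next lemma uses the coordinates $\pi_\tau(x,z)=z+\tau x$, familiar from the monotone case (Minty [6], Rockafellar [10]). For $\tau\in\{0,\dots,N\}$ and $K\in\mathbb N$, let $G_{\tau,K}$ be the set of $w\in G$ such that

$$|w'-w|\le K|\pi_\tau(w'-w)|\quad\text{for all } w'\in G \text{ with } |w'-w|<1/K. \tag{1.2}$$

These sets are closed in $G$.

**Lemma 1.1.** (a) *Every point at which $\Gamma$ is symmetric belongs to some $G_{\tau,K}$.*

(b) *Let $P\subset G_{\tau,K}$ be a Borel set of diameter less than $1/K$, and suppose that $\Gamma$ is symmetric at $\mathcal H^N$-almost every point of $P$. Put $E=\pi_\tau(P)$. There is a Lipschitz map $\psi:\mathbb R^N\to\mathbb R^N$ such that*

$$P=\{(\psi(y),\,y-\tau\psi(y)):y\in E\},$$

*and $D\psi(y)$ is symmetric for almost every $y\in E$.*

*Proof.* (a) If $w$ lies in none of these sets, then $T_G(w)$ contains a nonzero vector $(u_\tau,-\tau u_\tau)$ for each $\tau$. By (1.1), $(\tau-\sigma)\langle u_\tau,u_\sigma\rangle=0$. This gives $N+1$ nonzero orthogonal vectors in $\mathbb R^N$, which is impossible.

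(b) By (1.2), $\pi_\tau$ is bi-Lipschitz on $P$. Let $\psi$ be a Lipschitz extension of the first component of its inverse. Almost every $y\in E$ is a density point of $E$ at which $A=D\psi(y)$ exists and which comes from a symmetric point $w$. Then $(Ah,h-\tau Ah)\in T_G(w)$ for all $h$, and (1.1) gives $\langle Ah,k\rangle=\langle Ak,h\rangle$. □

## 2. Sufficient conditions for a potential

**Theorem 2.1.** *Let $\Gamma:\Omega\rightrightarrows\mathbb R^N$ have convex values and a graph $G$ closed in $\Omega\times\mathbb R^N$. Let $V\in BV_{\rm loc}(\Omega;\mathbb R^N)$ satisfy $V(x)\in\Gamma(x)$ almost everywhere. If $\Gamma$ is symmetric at $\mathcal H^N$-almost every point of $G$, then $V$ is locally a gradient.*

*Proof.* We use the following facts ([1], Theorems 3.78, 3.103 and 3.108).

- Outside an $\mathcal H^{N-1}$-null set, $V$ has either an approximate limit $V^+=V^-$ or an approximate jump with limits $V^\pm$.
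- On almost every line parallel to a unit vector $e$, the restriction of $V$ is locally $BV$ and has one-sided limits $V^\pm$, in some order, at every point.
- The variation of the measure $\langle DV\,e,\zeta\rangle$ is the integral of the variations of $\langle V,\zeta\rangle$ on these lines.

Let $G_V=\{(x,z):z\in[V^-(x),V^+(x)]\}$. The hypotheses on $\Gamma$ give $G_V\subset G$.

The variation of a scalar $BV$ function on an open interval is the integral over $s$ of the number of points at which its completed graph has height $s$. This is Banach's indicatrix formula, applied to the arclength parametrization of that graph. Put

$$\Pi(x,z)=x-\langle x,e\rangle e+\langle z,\zeta\rangle e.$$

Then, for every open $O\Subset\Omega$,

$$|\langle DV\,e,\zeta\rangle|(O)=\int_{\mathbb R^N}\#\{w\in G_V\cap(O\times\mathbb R^N):\Pi w=y\}\,dy. \tag{2.1}$$

By Lemma 1.1, $G$ is the disjoint union of an $\mathcal H^N$-null set and countably many pieces $P_i$ as in part (b). On one such piece, write $A=D\psi(y)$. The Jacobian determinant of $y\mapsto\Pi(\psi(y),y-\tau\psi(y))$ is $\langle Te,\zeta\rangle$, where

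$$T=\operatorname{adj}A-\tau(\det A)I.$$

For invertible $A$ this follows from $\det(I+e\otimes b)=1+\langle e,b\rangle$, and the general case follows by continuity. The matrix $T$ is symmetric almost everywhere on $E$. The area formula turns (2.1) into

$$|\langle DV\,e,\zeta\rangle|(O)=\sum_i\int_{E_i(O)}|\langle T_i(y)e,\zeta\rangle|\,dy, \tag{2.2}$$

where $E_i(O)=\pi_{\tau_i}(P_i\cap G_V\cap(O\times\mathbb R^N))$ does not depend on $e$ or $\zeta$. By homogeneity, (2.2) holds for all $e,\zeta\in\mathbb R^N$.

Every symmetric matrix $Q$ satisfies

$$|\langle Qe,\zeta\rangle|=|\langle Q\zeta,e\rangle|,\qquad 4|\langle Qe,\zeta\rangle|\le|\langle Q(e+\zeta),e+\zeta\rangle|+|\langle Q(e-\zeta),e-\zeta\rangle|. \tag{2.3}$$

By (2.2), the same relations hold between the corresponding variation measures. Write $DV=Q\,|DV|$. Then, at $|DV|$-almost every point, (2.3) holds for all rational $e,\zeta$, and hence for all $e,\zeta$.

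The equality in (2.3) says that the product of the polynomials $\langle(Q-Q^T)e,\zeta\rangle$ and $\langle(Q+Q^T)e,\zeta\rangle$ vanishes identically. So $Q$ is symmetric or skew. The inequality excludes nonzero skew matrices. Hence $DV$ is symmetric. □

**Corollary 2.1.** *A continuous field on $\Omega$ which is symmetric at every point is locally a gradient on a dense open subset of $\Omega$.*

*Proof.* By Baire's theorem and Lemma 1.1, every nonempty open subset contains a ball over which the graph is a single piece as in part (b). That piece has finite $\mathcal H^N$ measure, so the right side of (2.1) is finite. Banach's formula on lines shows that the field is $BV$ in the ball, and Theorem 2.1 applies. □

The next theorem does not assume bounded variation. Its first step follows the Baire scheme of the Looman–Menchoff theorem (cf. [12]).

**Theorem 2.2.** *Let $\omega:[0,\infty)\to[0,\infty)$ be continuous, increasing and concave, with $\omega(0)=0$ and*

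$$\int_0^1\frac{t^{N-2}}{\omega(t)^{N-1}}\,dt=\infty. \tag{2.4}$$

*If $V:\Omega\to\mathbb R^N$ satisfies $|V(x)-V(y)|\le\omega(|x-y|)$ and is symmetric at every point, then $V$ is locally a gradient.*

*Proof.* **Step 1: localization.** Let $S$ be the union of the supports of the distributions $\partial_iV_j-\partial_jV_i$, and suppose that $S\ne\emptyset$. By Baire's theorem there is an open ball $B\Subset\Omega$, centered in $S$, such that the graph over $S\cap\bar B$ lies in one $G_{\tau,K}$. Shrink $B$ so that the graph over $\bar B$ has diameter less than $1/K$.

Replace $V(x)$ by $V(x)+\tau x$ and $\omega(t)$ by $\omega(t)+(\tau+1)t$. This preserves $S$ and, by concavity, (2.4). We now have

$$|x-a|\le K|V(x)-V(a)|\qquad(x\in\bar B,\ a\in S\cap\bar B). \tag{2.5}$$

Put $E=V(S\cap\bar B)$ and $\varrho(z)=\operatorname{dist}(z,E)$. Lemma 1.1 gives a Lipschitz map $\psi$ with $\psi(V(a))=a$ on $S\cap\bar B$ and with $D\psi$ symmetric almost everywhere on $E$. Choosing $V(a)$ nearest to $V(x)$ in (2.5), we get

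$$|x-\psi(V(x))|\le C\varrho(V(x))\qquad(x\in\bar B). \tag{2.6}$$

Fix $\varphi\in C_c^\infty(B)$. We show that $\partial_1V_2-\partial_2V_1$ annihilates $\varphi$. The other pairs of indices are treated alike, which contradicts $S\cap B\neq\emptyset$. Constants below do not depend on $\delta$.

**Step 2: smoothing.** For small $\delta>0$ put $r=\omega^{-1}(\delta)$ and $\lambda=\delta/r\ge1$. Let $U$ be the mollification of $V$ at scale $r$, and $\psi_\delta$ that of $\psi$ at scale $\delta$. On $\bar B$ we have $|U-V|\le\delta$ and $|DU|\le C\lambda$. Put $\varepsilon(x,z)=x-\psi_\delta(z)$. By (2.6),

$$|\varepsilon(x,U(x))|\le C\delta\quad\text{whenever } x\in\bar B \text{ and } \varrho(U(x))\le4\delta. \tag{2.7}$$

Choose a smooth $\chi(z)$ with values in $[0,1]$, equal to $1$ where $\varrho\le2\delta$ and to $0$ where $\varrho\ge3\delta$, with $|\nabla\chi|\le C/\delta$. On $\mathbb R^N\times\mathbb R^N$ consider the $N$-form

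$$\alpha=\Big(\sum_i \mathrm dz_i\wedge \mathrm dx_i\Big)\wedge \mathrm dx_3\wedge\dots\wedge \mathrm dx_N,$$

and let $\Phi(x)=(x,U(x))$. The function $\partial_1U_2-\partial_2U_1$ vanishes at distance greater than $r$ from $S$. So $\chi(U)=1$ wherever $\varphi\,(\partial_1U_2-\partial_2U_1)\neq0$, and

$$I_\delta:=\int\varphi\,(\partial_1U_2-\partial_2U_1)\,dx=\int_B\Phi^*(\varphi\chi\alpha).$$

Replacing every $\mathrm dx_j$ in $\alpha$ by $\mathrm d\psi_{\delta,j}(z)$ gives a form $\alpha_0=q(D\psi_\delta)\,\mathrm dz_1\wedge\dots\wedge \mathrm dz_N$. Here $q$ is a polynomial that vanishes on symmetric matrices. Making the replacements one factor at a time gives

$$\alpha-\alpha_0=\mathrm d\eta,\qquad\eta=\sum_j\varepsilon_j\eta_j,$$

where the $\eta_j$ are closed $(N-1)$-forms whose coefficients are uniformly bounded functions of $z$. By Stokes' theorem,

$$I_\delta=\int_B\Phi^*(\varphi\chi\alpha_0)-\int_B\Phi^*(\chi\,\mathrm d\varphi\wedge\eta)-\int_B\Phi^*(\varphi\,\mathrm d\chi\wedge\eta). \tag{2.8}$$

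The second integral is $O(\delta\lambda^{N-1})$, by (2.7).

**Step 3: the first integral.** Replacing $\varphi(x)$ by $\varphi(\psi_\delta(U(x)))$ changes it by $O(\delta\lambda^N)$. It then becomes

$$\int_B h_\delta(U)\det DU\,dx,\qquad h_\delta=(\varphi\circ\psi_\delta)\,\chi\,q(D\psi_\delta).$$

The functions $h_\delta$ are uniformly bounded. They tend to zero almost everywhere: off $E$ because of $\chi$, and on $E$ because $D\psi$ is symmetric.

Their supports eventually lie in any given neighborhood of the compact set $V(S\cap\operatorname{supp}\varphi)$, which misses $V(\partial B)$ by (2.5). For small $\delta$, the degree formula therefore rewrites the integral as $\int h_\delta(z)\deg(V,B,z)\,dz$, with the degree uniformly bounded on the supports. This tends to zero.

**Step 4: the third integral.** Let $\Sigma_\delta=\{\delta<\varrho<4\delta\}$. Take a smooth partition of unity $\theta_m(z)$ subordinate to open balls of diameter $\delta$, with centers $z_m$ and bounded overlap. The balls that meet $\operatorname{supp}\nabla\chi$ lie in $\Sigma_\delta$, so there are at most $C\delta^{-N}|\Sigma_\delta|$ of them.

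For such a ball, $\theta_m(U(x))\ne0$ implies $|x-\psi(z_m)|\le C\delta$, by (2.7). So we may multiply $\theta_m\varphi\,\mathrm d\chi\wedge\eta$ by a cutoff in $x$ at scale $\delta$ without changing its pullback. The resulting form is supported in a product of two balls of radius $C\delta$. Its coefficients are bounded by $C$, and their $x$-gradients by $C/\delta$.

Each term of this form that contains some $\mathrm dx_i$ contributes $O(\lambda^{N-1}\delta^N)$. For the remaining term $g\,\mathrm dz_1\wedge\dots\wedge \mathrm dz_N$, put $\tilde g=\int_{-\infty}^{z_1}g$, so that $|\nabla_x\tilde g|\le C$. Stokes' theorem gives

$$\int_B\Phi^*(g\,\mathrm dz_1\wedge\dots\wedge \mathrm dz_N)=-\int_B\Phi^*(\mathrm d_x\tilde g\wedge \mathrm dz_2\wedge\dots\wedge \mathrm dz_N)=O(\lambda^{N-1}\delta^N).$$

Summing over $m$ and returning to (2.8), we obtain

$$|I_\delta|\le o(1)+C\delta\lambda^N+C\lambda^{N-1}|\Sigma_\delta|. \tag{2.9}$$

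**Step 5: choice of scales.** Take $\delta_k=4^{-k}$, with corresponding $r_k$ and $\lambda_k$. The sets $\Sigma_{\delta_k}$ are disjoint and uniformly bounded, so $\sum_k(|\Sigma_{\delta_k}|+\sqrt{\delta_k})<\infty$. The part of (2.4) over $[r_{k+1},r_k]$ is at most $4^{N-1}\lambda_k^{1-N}$, so $\sum_k\lambda_k^{1-N}=\infty$. Hence

$$\lambda_k^{N-1}\big(|\Sigma_{\delta_k}|+\sqrt{\delta_k}\big)\to0$$

along a subsequence. Since $2N-2\ge N$, the right side of (2.9) tends to zero along it. But $I_\delta\to\langle\partial_1V_2-\partial_2V_1,\varphi\rangle$. □

**Remark 2.1.** Condition (2.4) holds if $\omega(t)=Ct(\log(1/t))^{1/(N-1)}$ near zero. For $N=2$ it is Osgood's condition.

## 3. A self-adjoint field without a potential

We work in the plane and write $\operatorname{curl}V=\partial_1V_2-\partial_2V_1$. The field will be $V=\nabla f+W$.

The field $W$ vanishes on a Cantor set $S$, although its curl is a probability measure on $S$. It is an analogue for vector fields of Whitney's example [13]. The gradient $\nabla f$ strongly expands $S$. Off $S$, it avoids $\nabla f(S)$ by a margin that $W$ cannot cancel near $S$. These properties make the graph vertical over $S$.

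We build $f$ by successive laminations, a standard device of convex integration (cf. [7]). Steering a gradient through a prescribed set also occurs in the study of bump functions [3].

**3.1. The two ingredients.** Let $M\ge8$ be an integer, to be fixed in Lemma 3.3. Constants $C$ may depend on $M$ but not on $n$. Put $e_n=e_1$ for odd $n$ and $e_n=e_2$ for even $n$, and write $x_n=\langle x,e_n\rangle$. The notation $m\equiv n$ means equal parity. For $n\ge8$ put

$$p_n=M^{-n^2},\qquad r_n=M^{13n}p_n,\qquad k_n=M^{4n-15}.$$

The $p_n$ are scales for positions and the $r_n$ are scales for values. Whenever the terms are defined,

$$\begin{gathered}k_np_n=M^{-11}p_{n-2},\qquad k_nr_{n+4}=M^{-1}r_{n+2},\qquad r_{n+4}=M^{5n+36}p_n,\\ r_{n-1}=M^{2n-14}r_n,\qquad r_{n-2}=M^{4n-30}r_n,\qquad r_{n-1}p_{n+1}=M^{-15}r_np_n.\end{gathered} \tag{3.1}$$

Let $S$ be the set of points $a$ of the following form, and define $\Psi$ on $S$ using the same digits:

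$$a=\sum_{m\ge10}j_mp_me_m,\qquad\Psi(a)=\sum_{m\ge10}j_mr_{m+4}e_m,\qquad j_m\in\{0,\dots,k_m-1\}.$$

Telescoping with (3.1) gives, for $n\ge10$,

$$\sum_{m\ge n,\,m\equiv n}j_mp_m\le M^{-11}p_{n-2},\qquad\sum_{m\ge n,\,m\equiv n}j_mr_{m+4}\le M^{-1}r_{n+2}. \tag{3.2}$$

So the digits are unique and $S$ is a Cantor set. Let $\mu$ be the law of $a$ when the digits are independent and uniformly distributed.

**Lemma 3.1.** *If $a,a'\in S$, $n\ge8$ and $|\Psi(a)-\Psi(a')|<r_n/2$, then $|a-a'|\le M^{-5n}|\Psi(a)-\Psi(a')|$.*

*Proof.* Consider a coordinate in which $a$ and $a'$ differ. Let $m$ be the first index of that parity at which their digits differ, say by $\Delta\ge1$. By (3.2), the coordinates of $a,a'$ differ by at most $2\Delta p_m$, and those of $\Psi(a),\Psi(a')$ by at least $\Delta r_{m+4}/2$. Hence $m+4>n$, and the ratio is at most $4M^{-5m-36}\le M^{-5n}$. □

Put $A_n=B_n=\{0\}$ for $n=8,9$. For $n\ge10$ put

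$$A_n=\{b+jp_n:b\in A_{n-2},\ 0\le j<k_n\},\qquad B_n=\{b+jp_n:b\in A_{n-2},\ -k_n\le j<k_n\}.$$

We call $c=b+jp_n$ a *child* of $b$ and write $c^-=b$. Note that $A_n\subset B_n\subset p_n\mathbb Z$. For $a\in S$, let $a^n=\sum_{m\le n,\,m\equiv n}j_mp_m\in A_n$.

For $n\ge9$, $c\in B_n$ and $c'\in A_{n-1}$, consider the disjoint open rectangles

$$R_n(c,c')=\{x:|x_n-c|<p_n/4,\ |x_{n-1}-c'|<p_{n-1}/8\},$$

and let $R_n$ be their union. By (3.1),

$$b\in B_{n+1},\quad|t-b|\le p_{n+1}/2\quad\Longrightarrow\quad|t-b^-|<p_{n-1}/8. \tag{3.3}$$

Thus $R_{n+1}(b,c)\subset R_n(c,b^-)$. Each $a\in S$ lies in $R_n(a^n,a^{n-1})$. For $n\ge10$, every point of $R_n(c,c')$ is within $p_{n-2}$ of the point $c^-e_n+c'e_{n-1}\in S$. Hence the open sets $R_n$ decrease to $S$.

**Lemma 3.2.** *There are smooth fields $W_n$, $n\ge7$, such that $W=\sum W_n$ is continuous, is smooth off $S$, and satisfies $\operatorname{curl}W=\mu$. The field $W_7$ and its derivative are bounded. For $n\ge8$, $W_n$ is supported within $2p_n$ of $S$, and*

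$$\|W_n\|_\infty\le CM^{11n}p_n,\qquad\|DW_n\|_\infty\le CM^{13n}. \tag{3.4}$$

*Moreover $|W|\le CM^{-2n}r_n$ on $R_n$. In particular $W=0$ on $S$.*

*Proof.* Let $m_n=1/\#A_n$. By (3.1), $m_n/p_n=M^{11}m_{n-2}/p_{n-2}$, so $m_n\le CM^{11n/2}p_n$. Choose a smooth nondecreasing function $h$ equal to $0$ on $(-\infty,-1/2]$ and to $1$ on $[-1/4,\infty)$. Put

$$H_n(t)=m_n\sum_{c\in A_n}h\Big(\frac{t-c}{p_n}\Big),\qquad\rho_n(x)=H_n'(x_n)H_{n+1}'(x_{n+1}).$$

The probability densities $\rho_n$ converge weakly to $\mu$. Grouping children with their parents shows that $|H_{n+2}-H_n|\le m_n$, and that this difference vanishes at distance greater than $p_n/2$ from $A_n$. Define

$$W_7=H_9(x_1)H_8'(x_2)e_2,\qquad W_n=(-1)^{n+1}(H_{n+2}-H_n)(x_n)\,H'_{n+1}(x_{n+1})\,e_{n+1}\quad(n\ge8).$$

Then $\operatorname{curl}W_7=\rho_8$ and $\operatorname{curl}W_n=\rho_{n+1}-\rho_n$. The support property and (3.4) follow from $|H_n^{(i)}|\le Cm_np_n^{-i}$ for $i=1,2$. The series converges uniformly and is locally finite off $S$, so $\operatorname{curl}W=\mu$.

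Finally, $H_m'$ vanishes at distance less than $p_m/4$ from $p_m\mathbb Z$. Hence $W_m=0$ on $R_n$ for $m<n$. Summing (3.4) over $m\ge n$ gives the last assertion. □

We next assign a target value $v_n(c)$ to each $c\in B_n$. For $c=a^n\in A_n$, put

$$v_n(c)=\frac{r_n}2+\sum_{10\le m\le n-4,\ m\equiv n}j_mr_{m+4}.$$

By (3.2), for all $a\in S$ and $n\ge8$,

$$\Psi(a)_n\in r_n\mathbb Z+[0,r_n/M],\qquad|\Psi(a)_n-v_n(a^n)|\le r_n/2. \tag{3.5}$$

For $n\ge10$ and $b\in A_{n-2}$, the set

$$L_n(b)=\{v\in r_n(\mathbb Z+\tfrac12):|v-v_{n-2}(b)|\le r_{n-2}\}$$

has at most $2M^{4n-30}+1\le k_n$ elements. On the $k_n$ children of $b$ outside $A_n$, let $v_n$ be any map onto $L_n(b)$. These extra children will make the tangent cone a full plane. Together with (3.5), this gives

$$v_n(c)\in L_n(c^-)\quad\text{for every } c\in B_n,\ n\ge10. \tag{3.6}$$

Choose three smooth functions, independently of $M$:

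- $\chi$, compactly supported in $(-1/4,1/4)$ and equal to $1$ on $[-1/8,1/8]$;
- $\zeta$, compactly supported in $(-1/3,1/3)$, with $\zeta(u)=u$ on $[-1/4,1/4]$;
- $\xi$, compactly supported in $(0,1/6)$, with $\xi'$ taking all values in $[-1,1]$.

Put $\xi_n(u)=\xi(n(u-1/3))$. It is supported in $(1/3,1/2)$, and its derivative takes there all values in $[-n,n]$. Define

$$\chi_n(t)=\sum_{c\in B_n}\chi\Big(\frac{t-c}{p_n}\Big),\qquad\phi_n(t)=p_n\sum_{c\in B_n}\Big[\big(v_n(c)-v_{n-2}(c^-)\big)\zeta+r_{n-2}\,\xi_n\Big]\Big(\frac{t-c}{p_n}\Big),$$

$$f_n(x)=\chi_n(x_n)\,\phi_{n+1}(x_{n+1}),\qquad f(x)=v_8(0)x_8+v_9(0)x_9+\sum_{n\ge9}f_n(x).$$

**Lemma 3.3.** *For $M$ large enough, $f$ is of class $C^1$, is smooth off $S$, and satisfies $\nabla f=\Psi$ on $S$. Moreover,*

$$\|\nabla f_n\|_\infty\le Cnr_{n-1}\le CM^{18n}p_n,\qquad\|D^2f_n\|_\infty\le CM^{18n}. \tag{3.7}$$

*For $x\in R_n(c,c')\setminus R_{n+1}$ and every $a\in S$,*

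$$\nabla f(x)=v_n(c)e_n+v_{n-1}(c')e_{n-1}+\nabla f_n(x),\qquad|\nabla f(x)-\Psi(a)|\ge r_n/4. \tag{3.8}$$

*Proof.* The summands of $\chi_n$ have disjoint supports, and so do those of $\phi_n$. By (3.6), for $i=0,1,2$,

$$|\chi_n^{(i)}|\le C_0p_n^{-i},\qquad|\phi_n^{(i)}|\le C_0n^ir_{n-2}\,p_n^{1-i},$$

with $C_0$ independent of $M$. This gives (3.7). By the last identity in (3.1), we can fix $M$ so that

$$|\langle\nabla f_n,e_n\rangle|\le C_0^2M^{-15}r_n\le r_n/8. \tag{3.9}$$

By (3.3), $\operatorname{supp}f_n\subset R_n$. So the series converges in $C^1$ and is locally finite off $S$.

Let $F_n$ be the sum of the linear part of $f$ and the terms $f_m$ with $m<n$. We claim that

$$\nabla F_n=v_n(c)e_n+v_{n-1}(c')e_{n-1}\quad\text{on } R_n(c,c').$$

This is clear for $n=9$. On $R_{n+1}(b,c)\subset R_n(c,b^-)$ we have $\chi_n=1$ and $\phi_{n+1}'=v_{n+1}(b)-v_{n-1}(b^-)$, which gives the induction step.

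The claim and (3.5) show that $\nabla f=\Psi$ on $S$. The claim also gives the equality in (3.8), since the later terms are supported in $R_{n+1}$. By (3.9), the $e_n$-component of $\nabla f(x)$ is then within $r_n/8$ of $r_n(\mathbb Z+\frac12)$. Comparison with (3.5) gives the inequality. □

**3.2. Main theorem.**

**Theorem 3.1.** *There are a Cantor set $S\subset\mathbb R^2$, a probability measure $\mu$ with support $S$, and a bounded continuous field $V:\mathbb R^2\to\mathbb R^2$ such that:*

(i) *$|V(x)-V(y)|\le Ct\exp\big(C\sqrt{\log(1/t)}\big)$ whenever $0<t=|x-y|\le1/2$;*

(ii) *$\operatorname{curl}V=\mu$ in distributions;*

(iii) *$V$ is smooth off $S$, with symmetric Jacobian;*

(iv) *at every point of $S$, $V$ is proto-differentiable, and the graph of its proto-derivative is $\{0\}\times\mathbb R^2$.*

*Thus $V$ is self-adjoint at every point and Hölder continuous of every order less than one, but it is not a gradient. For $N\ge3$, the field $(V(x_1,x_2),0,\dots,0)$ has these last three properties on $\mathbb R^N$.*

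*Proof.* Put $V=\nabla f+W$. Lemmas 3.2 and 3.3 give (ii) and (iii), and $V=\Psi$ on $S$.

Suppose that $p_{n+1}\le t\le p_n$ with $n\ge9$. Use the derivative bounds in (3.4) and (3.7) for indices up to $n$, and the uniform bounds for the others:

$$|V(x)-V(y)|\le Ct\sum_{m\le n}M^{18m}+C\sum_{m>n}M^{18m}p_m\le CM^{18n}t.$$

Since $n\log M\le\sqrt{\log M\,\log(1/t)}$ and $V$ is bounded, (i) follows.

To prove (iv), fix $a\in S$.

**Step 1: every tangent vector is vertical.** We show that

$$|x-a|=o(|V(x)-V(a)|)\quad\text{as } x\to a. \tag{3.10}$$

For $x\in S$ this is Lemma 3.1. Otherwise $x\in R_n(c,c')\setminus R_{n+1}$, where $n\to\infty$ as $x\to a$. Put $s=|V(x)-V(a)|$. By (3.8) and Lemma 3.2, $s\ge r_n/5$ for large $n$.

Let $a'=c^-e_n+c'e_{n-1}\in S$. Then

$$|x-a'|\le p_{n-2}\le M^{-9n}r_n=o(s).$$

By (3.5)–(3.8) and Lemma 3.2, $|V(x)-\Psi(a')|\le Cr_{n-2}$. Hence $|\Psi(a)-\Psi(a')|\le s+Cr_{n-2}$.

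If $s\ge r_{n-2}$, this is at most $Cs$. Since $s\to0$, Lemma 3.1 gives $|a-a'|=o(s)$.

If $s<r_{n-2}$, it is at most $Cr_{n-2}$, which is less than $r_{n-3}/2$ for large $n$. Lemma 3.1 and (3.1) then give

$$|a-a'|\le CM^{-5n}r_{n-2}\le CM^{-n}r_n=o(s).$$

This proves (3.10). So the contingent cone is contained in $\{0\}\times\mathbb R^2$.

**Step 2: every vertical vector is approached at all scales.** Let $z\ne V(a)$ be close to $V(a)$, and choose $n$ with

$$(n+1)r_n<|z-V(a)|\le nr_{n-1}.$$

Then $n\to\infty$ as $z\to V(a)$. By (3.5), for large $n$,

$$|z_n-v_{n-2}(a^{n-2})|\le r_{n-2}-r_n,\qquad|z_{n+1}-v_{n-1}(a^{n-1})|\le(n+1)r_{n-1}.$$

The first inequality provides a child $c\in B_n$ of $a^{n-2}$ with $|v_n(c)-z_n|\le r_n/2$. The second provides $u\in(1/3,1/2)$ with

$$r_{n-1}\,\xi_{n+1}'(u)=z_{n+1}-v_{n-1}(a^{n-1}).$$

The point $x=ce_n+(a^{n+1}+up_{n+1})e_{n+1}$ lies in $R_n(c,a^{n-1})\setminus R_{n+1}$, and $\chi_n=1$ near $c$. By (3.8),

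$$\nabla f(x)=v_n(c)e_n+z_{n+1}e_{n+1}.$$

For large $n$ we therefore have $|V(x)-z|\le r_n$ and $|x-a|\le p_{n-2}\le r_n$. Consequently

$$\operatorname{dist}\big((a,z),\operatorname{graph}V\big)\le2r_n\le\frac2{n+1}\,|z-V(a)|=o(|z-V(a)|).$$

Taking $z=V(a)+tv$ shows that every vector $(0,v)$ belongs to the lower limit of the rescaled graphs as $t\downarrow0$. With Step 1, this proves (iv).

For $N\ge3$, the graph is the product of the planar graph with $\mathbb R^{N-2}\times\{0\}$, up to the order of the coordinates. The last assertion follows. □

**3.3. Application to the approximation of arbitrary fields.** Gradients form a closed set under locally uniform convergence. In the plane, everywhere self-adjoint fields form a dense one.

**Corollary 3.1.** *Every continuous field on $\mathbb R^2$ is a locally uniform limit of fields that are self-adjoint at every point and locally Hölder continuous of every order less than one.*

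*Proof.* It suffices to approximate a smooth compactly supported field $Y$. Put $g=\operatorname{curl}Y$. Choose $\rho\in C_c^\infty(\mathbb R^2)$ whose integer translates sum to $1$.

The field $\sum_{n\ge9}\nabla f_n+\sum_{n\ge8}W_n$ has compact support and curl $\mu-\rho_8$. Since $\int(\rho_8-\rho)=0$, we can add a smooth compactly supported field to obtain $Z$ with $\operatorname{curl}Z=\mu-\rho$. The difference $Z-V$ is smooth.

For $\ell>0$ put $g_\ell(x)=\sum_{j\in\mathbb Z^2}g(\ell j)\rho(x/\ell-j)$ and

$$V_\ell(x)=Y(x)+e_2\int_{-\infty}^{x_1}(g_\ell-g)(t,x_2)\,dt+\ell\sum_{j\in\mathbb Z^2}g(\ell j)\,Z(x/\ell-j).$$

As $\ell\to0$, $g_\ell\to g$ uniformly, with uniformly bounded supports. The last sum has bounded overlap. Hence $V_\ell\to Y$ uniformly.

Outside the finitely many disjoint sets $\ell(S+j)$ with $g(\ell j)\ne0$, the field $V_\ell$ is smooth and has zero curl. Near each of these sets it is a smooth field plus a nonzero multiple of $V(x/\ell-j)$. Rescaling and adding a smooth field preserve property (iv) and local Hölder continuity. □

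For instance, the rotation $(x_2,-x_1)$ is nowhere symmetric, yet it is a locally uniform limit of fields that satisfy the symmetry condition of [8] at every point.
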